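# How Much Can a Small Amount of Data Sharing Speed Up Distributed ADMM? The Sharp Exponent for Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed ADMM is a standard tool for fitting a model to data held by several agents. Zhu and Ye showed that identical local data are its worst case in certain step size ranges, and proposed sharing a small amount of data to make the agents differ. This paper determines how large the benefit can be. We consider least squares with $p$ features and a constant step size. The agents start from identical Hessians and redistribute at most a fraction $\alpha$ of them, once. Speed-up is measured on the relaxation time $r/(1-r)$, where $r$ is the asymptotic linear rate, relative to optimally tuned homogeneous data. With $\gamma=\frac2\pi\arcsin\alpha$, we obtain three results for two agents. First, no redistribution and no step size gives a speed-up above $(15p)^\gamma/\sqrt{1-\alpha^2}$. Second, explicit problems attain a speed-up of at least $(p/12)^\gamma\sqrt{1-\alpha^2}$. In particular, every fixed $\alpha>0$ yields rate exactly $1/2$ on some problems with arbitrarily large condition number. Finally, for $\alpha\le1/\sqrt2$, the largest factor saved in the iterations needed for accuracy $\varepsilon$ has order $\min\{p,\log(1/\varepsilon)\}^\gamma$. The first two bounds extend to more agents, with exponents that no longer match.

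## 1 Introduction

In distributed learning, the speed of an algorithm depends on the pooled data and also on how the data are divided. Differences between agents are usually treated as a cost. Zhu and Ye (2022) found the opposite for distributed ADMM (D-ADMM): when the step size exceeds every local curvature, the slowest way to divide a given Hessian is to divide it equally. They suggested building a small shared pool of observations and assigning it so that the agents become less alike.

Their theory gives the sign of this effect but not its size. Suppose that a designer may move a fraction $\alpha$ of the data, assign it in the best possible way, and retune the step size. One might expect a gain of $1+O(\alpha)$. For two agents this is correct whenever the local Hessians commute. In general it is false. The best gain is a power of the number of features, and we identify the exponent as $\frac2\pi\arcsin\alpha$.

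The reason is that heterogeneity enters a suitable transform of the D-ADMM iteration as a skew-symmetric term. A small amount of sharing confines the numerical range of the transformed matrix to a thin sector. In high dimension, the eigenvalues of such a matrix can still be far smaller than those of its symmetric part. We bound how much smaller they can be, and we show that a discretized fractional integral, which is nearly extremal, arises from an actual division of data.

The result has two consequences. An arbitrarily small pool can remove the condition number from the asymptotic rate of specially constructed problems. On the other hand, this requires a very large dimension. With two agents, a 1% pool and a million features, the speed-up is below 1.12 on every problem.

## 2 Literature Review

The linear convergence of ADMM is well understood in the worst case. Ghadimi et al. (2015) derive optimal step sizes for quadratic problems, and Nishihara et al. (2015) and Giselsson and Boyd (2017) give bounds over function classes. Iutzeler et al. (2016) express the rate of distributed ADMM as a spectral radius. Worst-case lower bounds exhibit one slow instance, whereas a limit on the benefit of data sharing must hold for every instance and every admissible division of it.

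The closest work is Zhu and Ye (2022), whose model and iteration matrix we use. Besides the large step size theorem above, they treat small step sizes for two agents and report experiments with shared data. Goldstein et al. (2015) observe slower consensus ADMM on heterogeneous data, while Chen et al. (2026) obtain acceleration from heterogeneity for a different algorithm. We are not aware of an earlier bound on the best speed-up of D-ADMM under a sharing budget, or of an example in which a small budget gives an unbounded speed-up.

Acceleration by a skew-symmetric term is familiar from nonreversible diffusions (Hwang et al. 1993). Lelièvre et al. (2013) find the optimal linear drift when its size is unrestricted. França and Bento (2017) study an analogy between ADMM and lifted Markov chains. In our problem the skew term is limited by the budget and must come from a division of the data.

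Several tools come from matrix analysis. Our change of variables is a principal pivot transform (Tsatsomeros 2000). Lemma A.1 is a finite-dimensional counterpart of the completeness theorems for sectorial operators, for which fractional integration is the classical borderline example (Gohberg and Krein 1969). Davies and Simon (2006) prove a related resolvent bound for contractions that is linear in the dimension. We derive our lemma from a theorem of Heinävaara (2025), and our finite-accuracy bound from a theorem of Crouzeix and Palencia (2017). The matrix in our construction is, up to scale, the fractional trapezoidal rule of Lubich (1986).

Section 3 states the results. Section 4 gives the construction and evaluates the bounds, and Section 5 concludes. All proofs are in the Appendix.

## 3 Theory

There are $b\ge2$ agents. Agent $i$ has loss $f_i(\beta)=\frac12\|X_i\beta-y_i\|^2$ on $\mathbb R^p$, with Hessian $H_i=X_i^\top X_i\succ0$. The global Hessian is $\bar H=\sum_iH_i$, and $\kappa$ is its condition number. We write $\operatorname{spr}$ for the spectral radius and $\|\cdot\|$ for the Euclidean and spectral norms. The numerical range of a matrix $T$ is the set of values $v^*Tv$ over complex unit vectors $v$.

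The agents start from the homogeneous Hessians $\bar H/b$. Each contributes observations whose Hessian is at most $\alpha\bar H/b$, and the pool is then divided among the agents in any way. We therefore call $(H_1,\dots,H_b)$ an **$\alpha$-split** of $\bar H$, for $0<\alpha<1$, if
$$\sum_iH_i=\bar H,\qquad H_i\succeq(1-\alpha)\bar H/b\quad\text{for all }i.$$
Throughout, $\gamma=\frac2\pi\arcsin\alpha$. Table 1 summarizes the results for two agents.

| Data structure | Criterion | Largest speed-up | Result |
|---|---|---|---|
| Commuting $\alpha$-splits | relaxation time | at most $\sqrt{(1+\alpha)/(1-\alpha)}$ | Proposition 3.5 |
| All $\alpha$-splits | relaxation time | $p^\gamma e^{O(\alpha)}$ | Corollary 3.4 |
| All $\alpha$-splits | iterations to accuracy $\varepsilon$ | $\Theta(\min\{p,\log(1/\varepsilon)\}^\gamma)$ | Theorem 3.6 |

*Table 1. Two agents, with $p\ge2$, $\alpha\le1/\sqrt2$ and $\varepsilon\le e^{-4}$. Implied constants are absolute.*

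### 3.1 D-ADMM and the Level of Data Heterogeneity

With step size $\rho>0$, D-ADMM performs
$$\beta_i^{t+1}=\arg\min_\beta\ f_i(\beta)+(\lambda_i^t)^\top(\beta-\beta^t)+\tfrac\rho2\|\beta-\beta^t\|^2,$$
$$\beta^{t+1}=\frac1b\sum_i\big(\beta_i^{t+1}+\lambda_i^t/\rho\big),\qquad \lambda_i^{t+1}=\lambda_i^t+\rho(\beta_i^{t+1}-\beta^{t+1}).$$
The multipliers sum to zero after one iteration, and we assume that they do so initially.

Let $G=\operatorname{diag}(G_1,\dots,G_b)$ with $G_i=H_i/\rho$. Let $P=\frac1b\mathbf 1\mathbf 1^\top\otimes I_p$ and $Q=I-P$. Stack the vectors $\beta^t+\lambda_i^t/\rho$ and subtract their values at the solution to form $\xi^t$. The stacked error of the $\beta_i^{t+1}$ is $(I+G)^{-1}(P-Q)\xi^t$, and adding $Q\xi^t$ gives $\xi^{t+1}$. Thus
$$\xi^{t+1}=M\xi^t,\qquad M=Q+(I+G)^{-1}(P-Q).\tag{1}$$

The linear rate is $r=\operatorname{spr}(M)$. We define the **relaxation time** and the **iteration count** by
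$$\tau=\frac r{1-r},\qquad t_\varepsilon=\min\{t:\|M^t\|\le\varepsilon\}.$$
Asymptotically, the worst-case error takes between $\tau$ and $\tau+1$ iterations to fall by a factor $e$.

We measure heterogeneity by comparing the arithmetic and harmonic means of the local Hessians. The **heterogeneity angle** $\theta_H\in[0,\pi/2)$ is given by
$$\frac1{\cos^2\theta_H}=\lambda_{\max}\Big[\Big(\frac1b\sum_iH_i\Big)\Big(\frac1b\sum_iH_i^{-1}\Big)\Big].$$

Decompose $\mathbb R^{bp}$ into the consensus space, which is the range of $P$, and the disagreement space, which is the range of $Q$. Identify the first with $\mathbb R^p$ through $x\mapsto\mathbf 1\otimes x/\sqrt b$. Then
$$G=\begin{pmatrix}A&B^\top\\B&D\end{pmatrix},\qquad A=\frac{\bar H}{b\rho},\qquad F:=D-BA^{-1}B^\top\succ0 .$$

**Lemma 3.1.** *The matrix $T=(I-M)^{-1}M$ is*
$$T=(Q+GP)^{-1}(P+GQ)=\begin{pmatrix}A^{-1}&A^{-1}B^\top\\-BA^{-1}&F\end{pmatrix},\tag{2}$$
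*and it has the following properties.*

*(a) Its numerical range lies in the sector $|\arg z|\le\theta_H$, and $\operatorname{spr}(T)\le\tau<\infty$.*

*(b) Its symmetric part $R=\operatorname{diag}(A^{-1},F)$ satisfies*
$$\|R\|\ge\max\Big\{\frac{b\rho}{\lambda_{\min}(\bar H)},\ \cos^2\theta_H\,\frac{\lambda_{\max}(\bar H)}{b\rho}\Big\}\ge\sqrt\kappa\cos\theta_H .$$

*(c) Every $\alpha$-split has $\theta_H\le\theta_b$, where*
$$\sin^2\theta_b=\frac{(b-1)\alpha^2}{1+(b-2)\alpha}\le\alpha .$$
*In particular, $\theta_2=\arcsin\alpha$.*

For homogeneous data, $B=0$ and $F$ consists of $b-1$ copies of $A$. Then $M$ is symmetric and $\tau=\max\{\|A^{-1}\|,\|A\|\}$, whose minimum over $\rho$ is the familiar $\sqrt\kappa$. We therefore define the **speed-up** of a split and a step size as $\sqrt\kappa/\tau$.

As a motivating example, take $p=1$, $b=2$ and $G_{1,2}=a(1\pm\alpha)$. Then
$$T=\begin{pmatrix}1/a&\alpha\\-\alpha&(1-\alpha^2)a\end{pmatrix}.$$
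The example of Zhu and Ye has $a=1/2$ and $\alpha=0.96$. There the skew term pulls the two eigenvalues toward each other, and $\tau$ falls from $2$ to about $1.22$. We ask how far this mechanism goes when $\alpha$ is small and many features interact.

### 3.2 The Largest Benefit of Data Sharing

Our first theorem applies to every data structure and every step size.

**Theorem 3.2.** *If $\theta_H\le\theta$ with $0<\theta<\pi/2$, then for every $\rho>0$,*
$$\tau\ \ge\ (e^2bp)^{-2\theta/\pi}\max\Big\{\frac{b\rho}{\lambda_{\min}(\bar H)},\ \cos^2\theta\,\frac{\lambda_{\max}(\bar H)}{b\rho}\Big\}\ \ge\ \frac{\sqrt\kappa\,\cos\theta}{(e^2bp)^{2\theta/\pi}} .$$

The next theorem shows that a power of the dimension is really gained.

**Theorem 3.3.** *Let $0<\alpha<1$, let $k\ge1$ be an integer with $bk\le p$, and let $Z\ge1$. Algorithm 1 in Section 4 produces an $\alpha$-split of a global Hessian whose condition number satisfies*
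$$\sqrt\kappa\ \ge\ Z\sqrt{1-\alpha^2}\,(2k/e^2)^\gamma .$$
*At step size $\rho=1$, its relaxation time satisfies $\tau=Z$ if $b=2$. For every $b$, we have $\tau/Z\to1$ as $Z\to\infty$ with the other parameters fixed.*

Let $\Gamma(\alpha,p,b)$ be the supremum of the speed-up over all global Hessians, $\alpha$-splits and step sizes.

**Corollary 3.4.** *For $0<\alpha<1$ and $p\ge b$,*
$$\sqrt{1-\alpha^2}\,\Big(\frac{2\lfloor p/b\rfloor}{e^2}\Big)^{\gamma}\ \le\ \Gamma(\alpha,p,b)\ \le\ \frac{(e^2bp)^{2\theta_b/\pi}}{\cos\theta_b}.$$
*For two agents the exponents agree:*
$$\sqrt{1-\alpha^2}\,(p/12)^\gamma\ \le\ \Gamma(\alpha,p,2)\ \le\ \frac{(15p)^\gamma}{\sqrt{1-\alpha^2}} .$$

The last two bounds differ by a factor $1+O(\alpha)$ as $\alpha\to0$, uniformly in $p$. They are therefore informative even for very small pools.

Two agents can never achieve a rate below $1/2$, as shown in Appendix A.4. With $Z=1$, Theorem 3.3 attains this rate, while $\kappa\to\infty$ as $k\to\infty$ for any fixed $\alpha$. Theorem 3.2 gives the price: rate $1/2$ at condition number $\kappa$ requires $15p\ge((1-\alpha^2)\kappa)^{1/(2\gamma)}$.

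The next proposition identifies two natural settings in which the gain cannot grow with $p$.

**Proposition 3.5.** *(a) Let $\rho>\max_i\lambda_{\max}(H_i)$, and suppose that $\tau_0=b\rho/\lambda_{\min}(\bar H)>2$. Then $\tau\ge\tau_0-1$.*

*(b) If $b=2$ and the Hessians of an $\alpha$-split commute, then the speed-up is at most $\sqrt{(1+\alpha)/(1-\alpha)}$ for every $\rho$.*

In the setting of part (a), the main theorem of Zhu and Ye reads $\tau\le\tau_0$. So no heterogeneity within that setting improves on their bound by more than one unit of relaxation time. Part (b) includes the rule of giving the whole pool to one agent, when the pool has Hessian $\alpha\bar H$.

### 3.3 The Benefit at Finite Accuracy

The matrix $M$ need not be normal, so its asymptotic rate may take a long time to appear. The following theorem determines how much of the gain is available at a given accuracy.

**Theorem 3.6.** *Let $L=\log(1/\varepsilon)\ge4$.*

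*(a) If $\theta_H\le\theta$ with $0<\theta\le\pi/4$, then for every $b$, $p$ and $\rho$,*
$$t_\varepsilon\ \ge\ \tfrac1{20}\sqrt\kappa\,\cos\theta\ L^{1-2\theta/\pi}.$$

*(b) Let $b=2$, $p\ge2$, $0<\alpha\le1/\sqrt2$ and $\kappa_0\ge1$. The minimum of $t_\varepsilon$ over all global Hessians with $\kappa\ge\kappa_0$, all $\alpha$-splits and all step sizes is*
$$\Theta\Big(L+\frac{\sqrt{\kappa_0}\,L}{\min\{p,L\}^{\gamma}}\Big),$$
*with absolute constants.*

Optimally tuned homogeneous data need $\Theta(\sqrt\kappa\,L)$ iterations. At fixed accuracy, a small pool cannot change the exponent of $\kappa$. On suitable high-dimensional problems, it lowers the exponent of the accompanying $\log(1/\varepsilon)$ from $1$ to $1-\gamma$.

## 4 Algorithm Design and Numerical Values

### 4.1 Data sharing algorithm

We first choose the matrix (2) that we want and then recover data that produce it. The target is triangular with unit diagonal, so all its eigenvalues equal $1$. Its symmetric part nevertheless has eigenvalues of order $k^\gamma$.

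> **Algorithm 1. A favorable problem and its $\alpha$-split**
>
> **Input:** $\alpha$, $b$, $p$, an integer $k\ge1$ with $bk\le p$, and $Z\ge1$.
>
> 1. Let $U$ be the $2k\times2k$ matrix with ones on the superdiagonal and zeros elsewhere. Put $g(x)=\big(\frac{1+x}{1-x}\big)^\gamma$ and $T_0=g(U)$, a finite Taylor sum.
> 2. Choose an orthonormal basis consisting of $k$ vectors that are symmetric under reversal of the coordinates, followed by $k$ antisymmetric vectors. In this basis write $T_0=\begin{pmatrix}E_0&C_0^\top\\-C_0&F_0\end{pmatrix}$, and set
> $$A_0=E_0^{-1},\qquad B_0=C_0E_0^{-1},\qquad D_0=F_0+C_0E_0^{-1}C_0^\top .$$
> 3. Let $u_1,\dots,u_b\in\mathbb R^{b-1}$ be the vertices of a regular simplex, with $\sum_iu_i=0$ and $\frac1b\sum_iu_iu_i^\top=I$. Set
> $$H_0=\begin{pmatrix}I_{b-1}\otimes A_0/Z&0\\0&ZD_0\end{pmatrix},\qquad W_i=\begin{pmatrix}\alpha\,u_iu_i^\top\otimes A_0/Z&u_i\otimes B_0^\top\\u_i^\top\otimes B_0&\alpha ZD_0\end{pmatrix}.$$
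> 4. If $p>bk$, extend $H_0$ by a diagonal block $I$ and each $W_i$ by a diagonal block $\alpha I$.
>
> **Output:** $\bar H=bH_0$ and $H_i=(1-\alpha)H_0+W_i$.

The proof of Theorem 3.3 shows that $W_i\succeq0$ and $\sum_iW_i=\alpha\bar H$.

For rational $\alpha=a/m$, the split is obtained by moving whole observations. Choose $p\times p$ matrices $Y_j$ with $Y_j^\top Y_j=W_j/(ab)$. Give each agent $m$ copies of every row of $Y_1,\dots,Y_b$, so that each starts with Hessian $H_0$. Each agent contributes $a$ copies of every row, and agent $i$ receives all pooled copies of $Y_i$. Exactly a fraction $\alpha$ of the observations is pooled, and every agent ends with as many observations as it started with.

### 4.2 Size of the benefit

Table 2 evaluates the first pair of bounds in Corollary 3.4 for $b=2$, rounded outward. The entries are proved intervals; we report no experiments.

| $\alpha$ | $\gamma$ | $p=100$ | $p=10^6$ |
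|---|---|---|---|
| 1% | 0.0064 | [1.01, 1.05] | [1.07, 1.12] |
| 5% | 0.0318 | [1.08, 1.27] | [1.45, 1.70] |
| 20% | 0.1282 | [1.36, 2.61] | [4.45, 8.48] |

*Table 2. Intervals containing the largest speed-up $\Gamma(\alpha,p,2)$.*

Zhu and Ye report a roughly tenfold gain from a 1% pool for DRAP-ADMM. That method updates the agents sequentially and reassigns the pool at every iteration, so our bounds do not apply to it. In our model, a one-time reassignment within D-ADMM cannot approach such a gain at these dimensions.

## 5 Conclusions

For two agents with initially identical Hessians, the largest speed-up that D-ADMM can obtain from a small shared fraction $\alpha$ is $p^{\frac2\pi\arcsin\alpha}$, up to a factor $1+O(\alpha)$. At accuracy $\varepsilon$, the same law holds up to absolute constants, with $p$ replaced by $\min\{p,\log(1/\varepsilon)\}$. Growth with the dimension requires local Hessians that do not commute.

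Two questions remain open. First, for $b\ge3$ we have only placed the exponent between $\frac2\pi\arcsin\alpha$ and $2\theta_b/\pi$. Second, our limits hold for every global Hessian, but the matching examples use specially chosen Hessians and a precisely designed assignment. The best $\alpha$-split of a prescribed Hessian is not determined here.

# Appendix

## A Proofs on Section 3

### A.1 Proof on Lemma 3.1

Equation (1) gives $(I+G)M=P+GQ$ and $(I+G)(I-M)=Q+GP$. In block form,
$$Q+GP=\begin{pmatrix}A&0\\B&I\end{pmatrix},\qquad P+GQ=\begin{pmatrix}I&B^\top\\0&D\end{pmatrix}.$$
Both matrices are invertible, and (2) follows.

**Part (a).** Put $K=F^{-1/2}BA^{-1/2}$. Computing the upper left block of $G^{-1}$ in two ways gives
$$\frac1b\sum_iG_i^{-1}=A^{-1/2}(I+K^\top K)A^{-1/2}.\tag{3}$$
Hence $\|K\|=\tan\theta_H$. For a complex vector $v=(x,y)$, put $x'=A^{-1/2}x$ and $y'=F^{1/2}y$. Then
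$$\operatorname{Re}v^*Tv=\|x'\|^2+\|y'\|^2,\qquad |\operatorname{Im}v^*Tv|\le2|y'^*Kx'|\le\tan\theta_H\,(\|x'\|^2+\|y'\|^2).$$
This is the sector property.

The eigenvalues $z$ of $T$ correspond to the eigenvalues $\lambda=z/(1+z)$ of $M$. Since $\operatorname{Re}z>0$, we have $r<1$. Also $|z|=|\lambda|/|1-\lambda|\le r/(1-r)=\tau$.

**Part (b).** We have $\|A^{-1}\|=b\rho/\lambda_{\min}(\bar H)$. To bound $\|F\|$, note that $F^{-1}$ is the lower right block of $G^{-1}$.

Let $v$ be a unit top eigenvector of $A$, and let $w^1,\dots,w^{b-1}$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^b$. Since $\sum_l(w^l_i)^2=1-1/b$ for each $i$, equation (3) gives
$$\lambda_{\min}(F^{-1})\le\frac1{b-1}\sum_l(w^l\otimes v)^\top G^{-1}(w^l\otimes v)=\frac1b\sum_iv^\top G_i^{-1}v\le\frac1{\|A\|\cos^2\theta_H}.$$
This proves the first inequality. The second holds because a maximum is at least the geometric mean.

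**Part (c).** The matrices $K_i=b\bar H^{-1/2}H_i\bar H^{-1/2}$ average to $I$ and are at least $(1-\alpha)I$. Their eigenvalues therefore lie between $l=1-\alpha$ and $u=1+(b-1)\alpha$. On this interval, $1/x\le(l+u-x)/(lu)$. Averaging over the agents,
$$\frac1{\cos^2\theta_H}=\Big\|\frac1b\sum_iK_i^{-1}\Big\|\le\frac{l+u-1}{lu}=\frac{1+(b-2)\alpha}{1+(b-2)\alpha-(b-1)\alpha^2}.$$
Rearranging gives the claim. ∎

### A.2 Proof on Theorem 3.2

The theorem follows by applying the next lemma to (2), with $n=bp$, and using Lemma 3.1(a) and (b).

**Lemma A.1.** *Let $T=R+iS$ be an $n\times n$ matrix, with $R\succ0$ and $S$ Hermitian. If its numerical range lies in $|\arg z|\le\theta$, where $0<\theta<\pi/2$, then*
$$\|R\|\le(e^2n)^{2\theta/\pi}\operatorname{spr}(T).$$

We use the following published result. For a function $f$, write
$$\mathcal Hf(x)=\int_0^1f(xt)\,\frac{1-t}t\,dt .$$

**Theorem (Heinävaara 2025).** *For Hermitian matrices $R,S$ there is a positive measure $\mu$ on $\mathbb R^2$ such that*
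$$\operatorname{tr}\mathcal Hf(xR+yS)=\int f(xw_1+yw_2)\,d\mu(w_1,w_2)\tag{4}$$
*for all real $x,y$ and every measurable $f$ on $\mathbb R$ for which $f(t)/t$ is locally integrable.*

All functions used below vanish at $0$, so we discard any mass at the origin. We identify $(w_1,w_2)$ with $w=w_1+iw_2$.

**Part 1. The support of $\mu$.** The matrices $R\tan\theta\pm S$ are positive semidefinite. Apply (4) to them, with $f$ the indicator of $(-\infty,-\delta)$ for any $\delta>0$. The left side is zero, so $\mu$ is carried by the sector $|w_2|\le w_1\tan\theta$.

Similarly, the indicator of $(\|R\|,\infty)$ with $(x,y)=(1,0)$ shows that $\mu$ is carried by $w_1\le\|R\|$. Thus $\mu$ lives on the triangle
$$\Delta=\{w:|w_2|\le w_1\tan\theta,\ w_1\le\|R\|\},$$
which also contains the eigenvalues $z_1,\dots,z_n$ of $T$. Taking $f(t)=|t|$ gives $\int w_1\,d\mu=\frac12\operatorname{tr}R$, so $\int|w|\,d\mu<\infty$.

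**Part 2. A complex version of (4).** For $f(t)=t^j$ with $j\ge1$, both sides of (4) are polynomials in $(x,y)$. We may therefore substitute $(x,y)=(1,i)$. This gives
$$\sum_{l=1}^n\mathcal Hf(z_l)=\int_\Delta f\,d\mu\tag{5}$$
for every polynomial $f$ with $f(0)=0$.

Now suppose that $f(w)/w$ is continuous on $\Delta$ and holomorphic in its interior. By Mergelyan's theorem, it is a uniform limit of polynomials on $\Delta$. The left side of (5) passes to the limit because $\Delta$ is convex and contains $0$. The right side does so because $\int|w|\,d\mu<\infty$. Hence (5) holds for such $f$.

**Part 3. The test function.** Put $q=\pi/(2\theta)>1$ and $c=\|R\|e^{-2/q}$, and take
$$f(w)=\frac\zeta{1+\zeta},\qquad\zeta=(w/c)^q .$$
On $\Delta$ we have $\operatorname{Re}\zeta\ge0$, so $f$ satisfies the conditions of Part 2 and $|f(w)|\le|w/c|^q$. Moreover,
$$\operatorname{Re}f=\frac{\operatorname{Re}\zeta+|\zeta|^2}{1+2\operatorname{Re}\zeta+|\zeta|^2}$$
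is nonnegative, and is at least $1/2$ when $|w|\ge c$. Taking real parts in (5), and using $\int_0^1t^{q-1}(1-t)\,dt=1/(q(q+1))$, we get
$$\frac12\mu\{w_1\ge c\}\le\frac n{q(q+1)}\Big(\frac{\operatorname{spr}(T)}c\Big)^q .$$

Next apply (4) with $(x,y)=(1,0)$ and the indicator of $[c,\infty)$. Keeping only the largest eigenvalue of $R$ in the trace,
$$\mu\{w_1\ge c\}\ge\int_{e^{-2/q}}^1\frac{1-t}t\,dt=\frac2q-1+e^{-2/q}\ge\frac2{q(q+1)} .$$
The last step uses $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$.

The two displays give $c\le n^{1/q}\operatorname{spr}(T)$, which is the lemma. ∎

### A.3 Proof on Theorem 3.3 and Corollary 3.4

Put $n=2k$ and $\theta=\arcsin\alpha=\gamma\pi/2$.

**Part 1. Properties of $T_0$.** Since $\gamma<1$, the function $g$ belongs to the Hardy space $H^1$ of the unit disc. Its Taylor coefficients are therefore the Fourier coefficients of its boundary function
$$g(e^{i\omega})=|\cot(\omega/2)|^\gamma e^{i\theta\operatorname{sign}\omega},\qquad 0<|\omega|<\pi .$$
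For a complex unit vector $v$, it follows that
$$v^*T_0v=\int g(e^{i\omega})\,d\nu_v,\qquad d\nu_v=\Big|\sum_lv_le^{-il\omega}\Big|^2\frac{d\omega}{2\pi},\tag{6}$$
where $\nu_v$ is a probability measure. Thus the symmetric part of $T_0$ is positive definite, and its numerical range lies in $|\arg z|\le\theta$.

Let $J$ be the reversal matrix. Since $JUJ=U^\top$, we have $JT_0J=T_0^\top$. In the basis of Step 2, $J=\operatorname{diag}(I,-I)$. This gives the stated block form, with $E_0$ and $F_0$ symmetric and positive definite.

**Part 2. The output is an $\alpha$-split.** Applying the sector property to $(x,iy)$, with $x,y$ real, gives
$$2|y^\top C_0x|\le\tan\theta\,(x^\top E_0x+y^\top F_0y).$$
Hence $\|F_0^{-1/2}C_0E_0^{-1/2}\|\le\tan\theta$, that is, $C_0E_0^{-1}C_0^\top\preceq\tan^2\theta\,F_0$. By the definition of $D_0$,
$$B_0A_0^{-1}B_0^\top=C_0E_0^{-1}C_0^\top\preceq\sin^2\theta\,D_0=\alpha^2D_0 .$$
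The Schur complement criterion now shows that
$$W=\begin{pmatrix}\alpha A_0&B_0^\top\\B_0&\alpha D_0\end{pmatrix}\succeq0 .$$
Before Step 4 we have $W_i=V_iWV_i^\top$, with $V_i=\operatorname{diag}(u_i\otimes I_k/\sqrt Z,\ \sqrt Z\,I_k)$. So $W_i\succeq0$. The two identities for the $u_i$ give $\sum_iW_i=\alpha bH_0$. Step 4 preserves both facts, and the output is an $\alpha$-split.

**Part 3. The condition number.** For a real unit vector $v$, put $c_j=\sum_lv_lv_{l+j}=\int\cos(j\omega)\,d\nu_v$. We use the $L^2$ Fourier series
$$\log|\cot(\omega/2)|=2\sum_{j\ge1\text{ odd}}\frac{\cos j\omega}j .$$
By (6) and Jensen's inequality,
$$v^\top T_0v\ge\cos\theta\,\exp\Big(2\gamma\sum_{j\text{ odd},\ 1\le j<n}\frac{c_j}j\Big).$$
This sum has $n/2$ terms, and over the same indices $2\sum1/j\ge\log(n+1)$.

The constant unit vector is symmetric and has $c_j=1-j/n$. Therefore $\|E_0\|\ge\cos\theta\,(n/e)^\gamma$.

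The vector equal to $n^{-1/2}$ on the first half and $-n^{-1/2}$ on the second is antisymmetric. It has $c_j=1-3j/n$ for $j\le n/2$, and $c_j=j/n-1\ge1-3j/n$ for $j\ge n/2$. Therefore $\|F_0\|\ge\cos\theta\,(n/e^3)^\gamma$.

Since $D_0\succeq F_0$,
$$\kappa\ge\frac{Z\|D_0\|}{\lambda_{\min}(A_0)/Z}\ge Z^2\|E_0\|\,\|F_0\|\ge Z^2\cos^2\theta\,(n/e^2)^{2\gamma}.$$

**Part 4. The rate for two agents.** The features added in Step 4 decouple from the others. On them $G=I$, so $T=I$ and $M=\frac12I$. We set them aside. Call the first $(b-1)k$ remaining features *low* and the last $k$ *high*.

For $b=2$ we may take $u_1=1$ and $u_2=-1$. The blocks of $G$ are then
$$A=D=H_0,\qquad B=\begin{pmatrix}0&B_0^\top\\B_0&0\end{pmatrix}.$$
So $G$ is an orthogonal sum of two copies of
$$\begin{pmatrix}A_0/Z&B_0^\top\\B_0&ZD_0\end{pmatrix}.$$

In the first copy, the low coordinates are consensus coordinates and the high ones are disagreement coordinates. Substitution in (2) gives $ZT_0$. In the second copy the roles of $P$ and $Q$ are exchanged, which inverts the matrix in (2). Hence, up to an orthogonal change of basis,
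$$T=ZT_0\oplus(ZT_0)^{-1}.\tag{7}$$
All eigenvalues of $T_0$ equal $g(0)=1$. Since $Z\ge1$, we get $r=Z/(1+Z)$ and $\tau=Z$.

**Part 5. The rate for general $b$.** Identify the high disagreement space with $\mathbb R^{b-1}\otimes\mathbb R^k$ through the isometry
$$x\mapsto\big((u_i^\top\otimes I_k)x/\sqrt b\big)_{i\le b}.$$
As $Z\to\infty$, Step 3 gives the following limits.

- $A^{-1}/Z$ tends to $I\otimes A_0^{-1}$ on the low consensus space, and to zero on the high one.
- $D/Z$ tends to $I\otimes D_0$ on the high disagreement space, and its other blocks tend to zero.
- $B$ converges, and its limit maps the low consensus space into the high disagreement space by $I\otimes B_0$.

By (2), $T/Z\to(I_{b-1}\otimes T_0)\oplus0$. By continuity of eigenvalues, some eigenvalues of $T$ are $Z(1+o(1))$ and all the others are $o(Z)$.

The relaxation time is the maximum of $1/(|1+1/z|-1)$ over the eigenvalues $z$. For the first group, this quantity is $Z(1+o(1))$. For the second, Lemma 3.1 gives $|1+1/z|\ge1+\cos\theta_b/|z|$, so it is $o(Z)$. Hence $\tau/Z\to1$, and the theorem is proved.

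For Corollary 3.4, the lower bound follows by taking $k=\lfloor p/b\rfloor$ and letting $Z\to\infty$. The upper bound follows from Theorem 3.2 and Lemma 3.1(c). For $b=2$, use $2\lfloor p/2\rfloor\ge2p/3$ and $e^2<7.5$. ∎

### A.4 Proof on Proposition 3.5

**Part (a).** Here $0\prec G_i\prec I$. For real $z>1$, define the symmetric matrix
$$N(z)=\frac1b\sum_i(zG_i-I)(zI-G_i)^{-1}.$$

We first show that $z$ is an eigenvalue of $T$ whenever $N(z)$ is singular. Let $N(z)x=0$ with $x\ne0$, and put $w_i=(z-1/z)(zI-G_i)^{-1}x$. The average of the $w_i$ is $x+N(z)x/z=x$. The stacked vector $w$ therefore satisfies $Gw=zQw+Pw/z$. Then $v=Qw-Pw/z$ is nonzero and satisfies $(P+GQ)v=z(Q+GP)v$, as required.

The function $h\mapsto(zh-1)/(z-h)$ is convex on $[0,1]$, with endpoint values $-1/z$ and $1$. Thus
$$N(z)\preceq(1+1/z)A-I/z .$$
Since $\lambda_{\min}(A)=1/\tau_0$, this gives $\lambda_{\min}(N(\tau_0-1))\le0$. But $N(z)\to A\succ0$ as $z\to\infty$. So $N(z)$ is singular at some $z\ge\tau_0-1$, and $\tau\ge z$.

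**Part (b).** For any two agents, equation (1) reads
$$M=\frac12\begin{pmatrix}I&S_1\\S_2&I\end{pmatrix},\qquad S_i=(I-G_i)(I+G_i)^{-1}.$$
Its eigenvalues have mean $1/2$. So $r\ge1/2$ and $\tau\ge1$, whether or not the Hessians commute.

If they commute, diagonalize them together. Each common eigenvector contributes the eigenvalues $(1\pm\sqrt{s_1s_2})/2$ of $M$, where $s_i$ is its eigenvalue for $S_i$. Suppose that its two eigenvalues for $G_1,G_2$ are both at least $c$, or both at most $1/c$, for some $c\ge1$. Then $\sqrt{s_1s_2}\ge(c-1)/(c+1)$, which gives $\tau\ge c$.

An $\alpha$-split satisfies $(1-\alpha)A\preceq G_i\preceq(1+\alpha)A$. Together with $\tau\ge1$, the extreme eigenvectors of $A$ therefore give
$$\tau\ge(1-\alpha)\lambda_{\max}(A),\qquad\tau\ge\frac1{(1+\alpha)\lambda_{\min}(A)} .$$
Multiplying these inequalities proves the claim. ∎

### A.5 Proof on Theorem 3.6

We use the following published result.

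**Theorem (Crouzeix and Palencia 2017).** *If $\phi$ is holomorphic near the numerical range of a matrix $X$, then $\|\phi(X)\|$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ on that numerical range.*

**Part (a).** Let $X=T^{-1}$, so that $M=(I+X)^{-1}$. Since $(Tv)^*X(Tv)=\overline{v^*Tv}$, the numerical range of $X$ lies in
$$\Sigma=\{s\ne0:|\arg s|\le\theta\}.$$
Put $t=t_\varepsilon$, $q=\pi/(2\theta)\ge2$ and $s_0=L/(2t)$. Define
$$h(s)=\exp\Big(-\frac{2L\zeta}{\sqrt{1+\zeta}}\Big),\qquad\zeta=(s/s_0)^q .$$
On $\Sigma$ we have $\operatorname{Re}\zeta\ge0$, and $h$ is holomorphic near $\Sigma$.

The argument of $1+\zeta$ lies between $0$ and $\arg\zeta$. Hence $\zeta/\sqrt{1+\zeta}$ has nonnegative real part, and its modulus is at most $|\zeta|$. It follows that on $\Sigma$,
$$|h|\le1,\qquad|1-h(s)|\le2\min\{1,L|\zeta|\}\le2L^{1/q}|s|/s_0 .\tag{8}$$

If $|s|\ge s_0$, then $|\zeta|\ge1$ and $|\arg(1+\zeta)|\ge\frac12|\arg\zeta|$. The argument of $\zeta/\sqrt{1+\zeta}$ is then at most $3\pi/8$ in absolute value. Using $q\ge2$,
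$$\operatorname{Re}\frac\zeta{\sqrt{1+\zeta}}\ge\cos\frac{3\pi}8\,\sqrt{\frac{|\zeta|}2}\ge\frac{|s|}{4s_0},$$
so $|h(s)|\le e^{-t|s|}$.

Since $|1+s|^t\le e^{t|s|}$, the function $h(s)(1+s)^t$ is bounded on $\Sigma$ by $1$ for $|s|\ge s_0$, and by $e^{L/2}$ for $|s|\le s_0$. The cited theorem gives
$$\|h(X)\|\le\|h(X)(I+X)^t\|\,\|M^t\|\le(1+\sqrt2)e^{-L/2}\le\tfrac12 .$$

Apply the same theorem to $(1-h(s))/s$, using (8):
$$\tfrac12\|T\|\le\|T-Th(X)\|\le4(1+\sqrt2)\,t\,L^{1/q-1}.$$
Thus $\|T\|\le20\,t\,L^{2\theta/\pi-1}$. Lemma 3.1(b) gives $\|T\|\ge\|R\|\ge\sqrt\kappa\cos\theta$, which proves part (a).

**Part (b), lower bound.** Take $\theta=\arcsin\alpha\le\pi/4$, so that $\gamma\le1/2$ and $\cos\theta\ge1/\sqrt2$. Since $\|M^t\|\ge r^t$,
$$t_\varepsilon\ge\frac L{\log(1+1/\tau)}\ge\tau L .$$
Combining this with $\tau\ge1$, Theorem 3.2 and part (a) yields
$$t_\varepsilon\ge\max\Big\{L,\ \frac{\sqrt{\kappa_0}\,L}{2e\,p^\gamma},\ \frac{\sqrt{\kappa_0}\,L}{20\sqrt2\,L^\gamma}\Big\},$$
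which has the stated order.

**Part (b), upper bound.** Run Algorithm 1 with
$$k=\Big\lfloor\frac{\min\{p,L\}}2\Big\rfloor,\qquad Z=\max\Big\{1,\ \frac{\sqrt{\kappa_0}}{\cos\theta\,(2k/e^2)^\gamma}\Big\},$$
and take $\rho=1$. Theorem 3.3 gives $\kappa\ge\kappa_0$.

By (7), $M$ is orthogonally similar to $m_1(U)\oplus m_2(U)\oplus\frac12I$, where
$$m_1=\frac1{1+1/(Zg)},\qquad m_2=\frac1{1+Zg}.$$
On $|x|\le1/2$, both $g$ and $1/g$ have modulus at least $3^{-1/2}$ and argument at most $\pi/4$ in absolute value. Their real parts are therefore at least $1/3$, and
$$|m_j(x)|\le\Big(1+\frac1{3Z}\Big)^{-1}\le e^{-1/(4Z)},\qquad j=1,2 .$$

By Cauchy's estimate, the $l$-th Taylor coefficient of $m_j^t$ has modulus at most $2^le^{-t/(4Z)}$. Since $\|U\|\le1$ and $U^{2k}=0$, summing over $l<2k$ gives
$$\|M^t\|\le2^{2k}e^{-t/(4Z)},$$
a bound that also covers the block $\frac12I$. As $2k\le L$, this is at most $\varepsilon$ for $t=\lceil8ZL\rceil$. Finally, $2k\ge\frac12\min\{p,L\}$, so
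$$Z=O\Big(1+\frac{\sqrt{\kappa_0}}{\min\{p,L\}^\gamma}\Big).$$
This matches the lower bound. ∎
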